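\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\Rot}{\mathcal{R}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\mv}{\mathbf{m}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\DeclareMathOperator{\wid}{width}

\title{USBL/DVL Navigation with Coplanar Receivers in Band-Limited Currents: Sharp Excitation Threshold and Convergence Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much motion is needed to replace a non-coplanar Ultra-Short Baseline (USBL) array when the ocean current varies in time. The receivers are coplanar, possibly just one, and stay within a range $R$ of a transponder. Readings are exact, and the current is known only to have bandwidth $\Omega$ and speed at most a given $V\ge\Omega R$. Excitation is measured by the rate $\kappa$ at which the array sweeps out thickness. For an array of radius $\ell<R/2$, the threshold is $\kappa_c=\Omega(R+\frac2\pi\sqrt{R^2-\ell^2})$. Below it, there are motions on which no estimator converges. Above it, position and current are recovered globally with exponent $-\frac{\kappa}{\pi R}\log\sin\frac{\pi\Omega R}{2\kappa}$, and no larger exponent holds for all bounds on the vehicle motion. The optimal exponent thus jumps at the threshold. For known tidal frequencies, state augmentation gives a globally exponentially stable Kalman filter within a factor $1.39$ of the threshold. With one receiver, this filter provably does not reach the threshold.
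\end{abstract}

\section{Introduction}

Global convergence guarantees in underwater navigation rest on assumptions about the sensors and about the water. Morgado, Batista, Oliveira, and Silvestre \cite{source} combined the ranges from one transponder to a USBL array with a Doppler Velocity Log (DVL) and rate gyros. By augmenting the state, they obtained a linear time-varying (LTV) model and a globally asymptotically stable (GAS) filter. They assume bounded ranges, a constant current, and four non-coplanar receivers. This paper shows how far the last two assumptions can be relaxed together.

Either one can be dropped on its own. A non-coplanar array fixes the position at each instant, whatever the current does. With a constant current, one range suffices under persistent excitation \cite{batista,indiveri,hamel,correction}. The most general criteria of this kind appear to be those of Berkane \cite{berkane}, which are exact for constant dynamics with real spectrum and for lifted integrator chains with range outputs. Tides have imaginary spectrum, and linear examples in \cite{correction,berkane} show that oscillatory dynamics can cancel the excitation altogether. Pacholska, D\"umbgen, and Scholefield \cite{pacholska} recover band-limited trajectories from ranges, using a known finite basis and several anchors in general position. These works do not say how much motion overcomes a current of given bandwidth, or how fast the error can then decay.

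The main contribution of this paper is a sharp answer to both questions, for exact readings and for arbitrary estimators. Under the assumptions of Section~\ref{sec:frame}, the critical sweep rate and the optimal exponent above it are
\begin{align}
\kappa_c&=\Omega\Big(R+\frac{2H}{\pi}\Big),\qquad H=\sqrt{R^2-\ell^2},\label{eq:kc}\\
\gamma(\kappa)&=-\frac{\kappa}{\pi R}\log\sin\frac{\pi\Omega R}{2\kappa}.\label{eq:gamma}
\end{align}
Both are sharp when the bound on velocities and accelerations is finite but arbitrary. Since $\gamma(\kappa_c)>0$, there is no regime of slow convergence near the threshold. Just below it, an ambiguity comparable to the operating area can recur forever. Just above it, every ambiguity decays at a rate of order $\Omega$.

Several ideas are borrowed. Bounding the rotation of a curve by counting its intersections with planes is classical, see \cite{ky}. Expression \eqref{eq:gamma} equals Rosenblatt's exponent \cite{rosenblatt} for predicting a scalar band-limited process from samples spaced $\pi R/\kappa$ apart, and the capacity of an arc plays the same role here. Taking powers of a dilated function is a standard way to produce superoscillations, see \cite{aharonov}.

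Section~\ref{sec:frame} states the model. Section~\ref{sec:limits} proves the bounds and compares them with what state augmentation achieves. Section~\ref{sec:num} evaluates the constants, and Section~\ref{sec:concl} lists what remains open.

\section{Problem framework}\label{sec:frame}

Place the inertial origin at the transponder. Let $\p$ be the vehicle position, $\Rot\in SO(3)$ its attitude, $\uv$ the DVL reading in inertial coordinates, and $\cv$ the current. Receiver $i$ has body coordinates $\bv_i$, inertial position $\p_i$, and range $\rho_i$:
\begin{equation}\label{eq:sys}
\dot\p=\uv+\cv,\qquad \p_i=\p+\Rot\bv_i,\qquad \rho_i=\|\p_i\|.
\end{equation}
For constant $\cv$ this is the transformed system of \cite{source}. The \emph{readings} are $\Rot$, $\uv$, and the $\rho_i$.

The receivers are coplanar, and $\ell\ge0$ is the radius of the smallest disc containing them. Moving the body origin changes $\uv$ by a known term. The body frame can therefore be centered on this disc, with third axis normal to it and $\bv_1=(\ell,0,0)$. Constants $\Omega>0$, $R>2\ell$, and $V\ge\Omega R$ are fixed throughout, as are the units.

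Let $B_\sigma$ be the space of entire functions of exponential type at most $\sigma$ that are bounded on $\mathbb R$. These are the bounded signals with spectrum in $[-\sigma,\sigma]$. They satisfy \cite{boas}
\begin{equation}\label{eq:bern}
|f(z)|\le\|f\|_\infty e^{\sigma|\operatorname{Im}z|},\qquad
\|f'\|_\infty\le\sigma\|f\|_\infty .
\end{equation}

\begin{assum}\label{as:current}
The components of $\cv$ belong to $B_\Omega$, and $\|\cv(t)\|\le V$ for all real $t$.
\end{assum}

This covers a constant current plus any number of tidal constituents with unknown frequencies up to $\Omega$.

\begin{assum}\label{as:bounded}
On $[0,L]$, all ranges are at most $R$, and the first two derivatives of $\p$ and $\Rot$ are bounded by $K$.
\end{assum}

The width of a set is the least distance between two parallel planes enclosing it. For a time interval $J$, let $\mathcal S(J)$ be the set of all receiver positions during $J$.

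\begin{assum}\label{as:sweep}
Every interval $J\subset[0,L]$ contains a possibly empty family of non-overlapping intervals $J_k$, each of length at least $1/K$, such that
\[
\textstyle\sum_k\wid\mathcal S(J_k)\ge\kappa|J|-K .
\]
\end{assum}

The \emph{sweep rate} $\kappa>0$ has the units of a speed. If the receivers cover a set of width $w_0$ in every window of length $T$, the assumption holds with $\kappa=w_0/T$ and a suitable $K$. A non-coplanar array would satisfy it for every $\kappa$, even at rest, so the setting of \cite{source} corresponds to $\kappa=\infty$.

A solution of \eqref{eq:sys} satisfying the three assumptions is called a $(\kappa,K)$-\emph{admissible history} on $[0,L]$. The interval $[0,\infty)$ is also allowed. Define
\[
D_{\kappa,K}(L)=\sup\Big(\|\p(L)-\tilde\p(L)\|+\tfrac1\Omega\|\cv(L)-\tilde\cv(L)\|\Big)
\]
over pairs of admissible histories on $[0,L]$ with equal readings. Every estimator has worst-case error at least $D_{\kappa,K}(L)/2$ at time $L$. An estimator that returns any admissible history consistent with the readings has error at most $D_{\kappa,K}(L)$. The problem is thus to determine how $D_{\kappa,K}$ decays.

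\section{Limits of filter design}\label{sec:limits}

Section~\ref{sec:plane} relates ambiguities to moving planes. The threshold is established in Section~\ref{sec:obs} and the optimality of the exponent in Section~\ref{sec:rate}. Section~\ref{sec:aug} treats state augmentation.

\subsection{Geometric transformation}\label{sec:plane}

Suppose two histories have equal readings, and let $\av=(\p-\tilde\p)/2$. Since $\dot\av=(\cv-\tilde\cv)/2$, the function $\av$ extends to an entire function of type at most $\Omega$, with $\|\dot\av\|\le V$ on $\mathbb R$. If $\av\not\equiv0$, then
\[
\av=h\n,\qquad\|\n\|=1,
\]
with $h$ and $\n$ real analytic on $\mathbb R$. To see this, factor out the vanishing power at each zero of $\av$, and let $h$ change sign when that power is odd. The equality $\|\p_i\|=\|\p_i-2\av\|$ reads $\av^T\p_i=\|\av\|^2$. By continuity,
\begin{equation}\label{eq:plane}
\n^T(t)\p_i(t)=h(t)\quad\text{for all $i$ and all }t\in[0,L].
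\end{equation}
The receivers are therefore confined to a moving plane, and the motion of this plane must account for all the thickness they sweep.

\begin{lemma}\label{lem:plane}
Suppose that $\rho_i\le R$, that Assumption~\ref{as:sweep} holds, and that \eqref{eq:plane} holds for a $C^1$ unit vector $\n$ and a $C^1$ scalar $h$. Then $|h|\le H$ on $[0,L]$ and, for every interval $J\subset[0,L]$,
\begin{equation}\label{eq:budget}
\int_J\big(R\|\dot\n\|+|\dot h|\big)\,dt\ge\kappa|J|-K .
\end{equation}
\end{lemma}

\begin{proof}
The plane meets the ball of radius $R$ in a disc of radius $\sqrt{R^2-h^2}$. This disc contains the array, so $|h|\le H$.

Let $\mu$ be the integral in \eqref{eq:budget} taken over $J_k$, and let $t_*\in J_k$ divide it into equal halves. For $t\in J_k$,
\begin{align*}
&|\n^T(t_*)\p_i(t)-h(t_*)|\\
&\qquad\le R\|\n(t_*)-\n(t)\|+|h(t)-h(t_*)|\le\mu/2 .
\end{align*}
Hence $\wid\mathcal S(J_k)\le\mu$. Summing over $k$ gives \eqref{eq:budget}.
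\end{proof}

The next lemma goes in the opposite direction and produces all the examples in this paper.

\begin{lemma}\label{lem:realize}
Let $h,\theta$ be smooth on $[0,L]$ or $[0,\infty)$, with $|h|\le H_0<H$ and first two derivatives bounded by $K_1$. Set $\n=(\cos\theta,\sin\theta,0)$ and $r=\sqrt{R^2-h^2}$. Suppose that on every subinterval
\begin{equation}\label{eq:supply}
\int_J\big(r|\dot\theta|+|\dot h|\big)\,dt\ge\kappa_1|J|-K_1 .
\end{equation}
For each $\kappa<\kappa_1$ there are a path $\q$ and an attitude $\Rot$ such that both motions $\p^\pm=\q\pm h\n$ satisfy Assumptions~\ref{as:bounded} and~\ref{as:sweep}. They have equal ranges, all at least $R-2\ell$, and $\n^T\p_i^\pm=\pm h$. The constant $K$ depends only on $R,\ell,H_0,K_1,\kappa_1,\kappa$.
\end{lemma}

\begin{proof}
Let $\mv=(-\sin\theta,\cos\theta,0)$ and $\mathbf e_3=(0,0,1)$. For a spin rate $N$ chosen below, set
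\begin{gather*}
\dv=\cos(Nt)\,\mv+\sin(Nt)\,\mathbf e_3,\\
\Rot=[\,\dv\ \ \n\times\dv\ \ \n\,],\qquad \q=(r-\ell)\dv .
\end{gather*}
Note that $r\ge\sqrt{R^2-H_0^2}>\ell$. The vector $\q+\Rot\bv_i$ is orthogonal to $\n$ and has norm at most $r$, with equality for $i=1$. This proves the claims about the planes and shows that the ranges agree, with $\rho_i\le\rho_1=R$. The triangle inequality gives $\rho_i\ge R-2\ell$.

Fix a sign. Receiver 1 runs around the circle $\mathcal C(t)$ with center $\pm h\n$, normal $\n$, and radius $r$. Let $J=[s,s+\delta]$ with $\delta\ge2\pi/N$. Below, implied constants do not depend on $s,\delta,N,L$. During its first and last revolutions in $J$, the receiver passes within $O(1/N)$ of every point of $\mathcal C(s)\cup\mathcal C(s+\delta)$. If $W$ is the width of this union, then
\[
\wid\mathcal S(J)\ge W-O(1/N).
\]

Let $\vv$ be a unit normal of a thinnest slab containing the union. Testing the direction $\n(s)$ gives $W=O(\delta)$. The slab contains $\mathcal C(s)$, so $2r(s)\|\vv\times\n(s)\|\le W$. Up to sign, $\vv=\n(s)+O(\delta)$.

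For $\epsilon\in\{-1,1\}$, the point $\xv=\pm h\n+\epsilon r\mv$ lies on $\mathcal C(t)$ and satisfies $\n^T\dot\xv=\pm\dot h-\epsilon r\dot\theta$. Choose $\epsilon$ so that these two terms do not have opposite signs at time $s$. Then
\[
W\ge|\vv^T(\xv(s+\delta)-\xv(s))|
\ge\int_J\big(r|\dot\theta|+|\dot h|\big)dt-O(\delta^2),
\]
because the integrand is Lipschitz.

Cut an arbitrary interval into pieces of length $\delta$ and a shorter remainder. By \eqref{eq:supply}, the pieces give the sweep rate $\kappa_1-O(\delta)-O(1/(N\delta))$, with an additive loss of at most $K_1+\kappa_1\delta$. Choose $\delta$ small, then $N$ large, and finally $K$ large enough to bound $1/\delta$, this loss, and the derivatives of $\p^\pm$ and $\Rot$.
\end{proof}

\subsection{Observability analysis}\label{sec:obs}

Below the threshold, one tidal constituent of known frequency defeats every estimator.

\begin{thm}\label{thm:below}
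Let $\kappa<\kappa_c$. For some $K$ there are two $(\kappa,K)$-admissible histories on $[0,\infty)$ that have equal readings and whose currents are sinusoids of frequency $\Omega$. The distance between their positions is periodic, and its maximum can be made arbitrarily close to $2H$. In particular, no estimator converges on both.
\end{thm}

\begin{proof}
For $0<\eta<H_0<H$, take the ellipse
\[
\av(t)=(H_0\cos\Omega t,\ \eta\sin\Omega t,\ 0),
\]
with polar coordinates $h,\theta$. Over one period, $\int|\dot h|\,dt=4(H_0-\eta)$, and $\theta$ increases monotonically by $2\pi$. Since $h\le\eta/|\sin\theta|$, dominated convergence gives $\int r\,d\theta\to2\pi R$ as $\eta\to0$.

The mean of $r|\dot\theta|+|\dot h|$ therefore tends to $\Omega(2\pi R+4H)/(2\pi)=\kappa_c$ as $\eta\to0$ and $H_0\to H$. Fix $\eta,H_0$ for which it exceeds $\kappa$. By periodicity, Lemma~\ref{lem:realize} applies. The motions $\q\pm\av$ solve \eqref{eq:sys} with the same input $\uv=\dot\q$ and with currents $\pm\dot\av$, whose norm is at most $\Omega H_0\le V$.
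\end{proof}

Above the threshold, the plane must turn faster than its bandwidth normally permits. This forces $\av$ to be small, as a weighted count of zeros will show.

Let $I=(t_c-w,t_c+w)$ and $L=t_c+w\sin\phi$, with $0<\phi<\pi/2$. For $s=t_c+w\sin\psi$ with $|\psi|<\pi/2$, define the Green function
\[
g(s)=\log\left|\frac{\cos\frac{\phi+\psi}2}{\sin\frac{\phi-\psi}2}\right|
=\log\frac{2w\cos^2\frac{\phi+\psi}2}{|L-s|}.
\]
It vanishes at both ends of $I$, and differentiation gives $(L-s)\,dg=w\cos\phi\,d\psi$. Thus $g$ is positive, increasing to the left of $L$ and decreasing to the right. Integration by parts gives
\begin{align}
G:=\int_Ig\,ds&=\pi w\cos\phi,\label{eq:g1}\\
\int_{t_c-w}^{L}g\,ds&=(\pi/2+\phi)\,w\cos\phi,\label{eq:g2}\\
\int_{2t_c-L}^{L}g\,ds&=2w(\phi\cos\phi-\sin\phi\log\sin\phi).\label{eq:g3}
\end{align}
The following is a form of Jensen's inequality.

\begin{lemma}\label{lem:jensen}
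If $f\in B_\sigma$ and $f(L)\ne0$, then
\[
\log|f(L)|+\sum_{s\in I,\ f(s)=0}g(s)\le\log\|f\|_\infty+\frac{\sigma G}{\pi}.
\]
\end{lemma}

\begin{proof}
On the strip $|\operatorname{Re}\zeta|<\pi/2$ one has $|\operatorname{Im}\sin\zeta|\le\operatorname{Re}\cos\zeta$. By \eqref{eq:bern}, the function $f(t_c+w\sin\zeta)e^{-\sigma w\cos\zeta}$ is bounded there by $\|f\|_\infty$. The function $\sin\frac{\zeta-\psi}2/\cos\frac{\zeta+\psi}2$ maps the strip conformally onto the unit disc and vanishes at $\psi$. By the Schwarz lemma, dividing by one such factor for each zero preserves the bound. Now evaluate at $\zeta=\phi$.
\end{proof}

Two standard counting formulas convert zeros into motion. For $g\ge0$ and $|h|\le H$, the spherical Crofton formula and the Banach indicatrix formula state that
\begin{align}
\int_0^Lg\|\dot\n\|\,ds&=\pi\,\mathbb E_{\vv}\sum_{\vv^T\n(s)=0}g(s),\label{eq:crofton}\\
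\int_0^Lg|\dot h|\,ds&=\int_0^H\sum_{h^2(s)=y^2}g(s)\,dy,\label{eq:banach}
\end{align}
where $\vv$ is uniform on the unit sphere and the sums run over $s\in[0,L]$.

\begin{thm}\label{thm:above}
Let $\kappa>\kappa_c$. For every $K$ there is a constant $C$ such that
\[
D_{\kappa,K}(L)\le C(1+L)^Ce^{-\gamma(\kappa)L}\quad\text{for all }L>0 .
\]
\end{thm}

\begin{proof}
Take an admissible pair with equal readings on $[0,L]$ and with $\av\not\equiv0$. All constants below are independent of the pair and of $L$. Since $\|\av\|\le H$ on $[0,L]$ and $\|\dot\av\|\le V$, it suffices to treat $L\ge2$. In bounding $\av(L)$, assume that it is nonzero.

\emph{Step 1: weighted inequalities.} Let $I\supset(0,L)$ be as above, with $w=O(L)$. Put $S(z)=L\sin((z-L)/L)/(z-L)$, so that $S(L)=1$. Because $\|\av(s)\|\le H+V|s-L|$ on $\mathbb R$, the function $S\,\vv^T\av$ belongs to $B_{\Omega+1/L}$ and has norm $O(L)$. It vanishes wherever $\vv^T\n$ does.

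Apply Lemma~\ref{lem:jensen} and average over $\vv$. Using \eqref{eq:crofton} and $\mathbb E_\vv\log|\vv^T\av|=\log\|\av\|-1$ gives
\begin{equation}\label{eq:turn}
\pi\log\|\av(L)\|+\int_0^Lg\|\dot\n\|\le\Omega G+O(\log L).
\end{equation}

Similarly, for $0\le y\le H$, the function $S^2(\av^T\av-y^2)$ belongs to $B_{2\Omega+2/L}$ and has norm $O(L^2)$. Apply the lemma and integrate over $y$. The integral $\int_0^H\log|h^2(L)-y^2|\,dy$ is bounded below uniformly for $|h(L)|\le H$, so \eqref{eq:banach} gives
\begin{equation}\label{eq:shift}
\int_0^Lg|\dot h|\le\frac{2H}{\pi}\,\Omega G+O(\log L).
\end{equation}

Finally, let $\chi\ge0$ satisfy $\int_J\chi\ge\kappa|J|-O(1)$ on all intervals $J\subset[0,L]$. The set $\{s\in(0,L):g(s)>\lambda\}$ is an interval of length at most $2we^{-\lambda}$. Apply the hypothesis to it and integrate over $0<\lambda<\log2w$. The larger values of $\lambda$ contribute at most $1$ to $\int_0^Lg$. Hence
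\begin{equation}\label{eq:layer}
\int_0^Lg\chi\ge\kappa\int_0^Lg-O(\log L).
\end{equation}

\emph{Step 2: decay at some rate.} Since $\kappa>\kappa_c$, there is $\phi\in(0,\pi/2)$ with $\kappa(\pi/2+\phi)>\pi\kappa_c$. Take $t_c=w=L/(1+\sin\phi)$. Add $R$ times \eqref{eq:turn} to \eqref{eq:shift}. By Lemma~\ref{lem:plane}, \eqref{eq:layer} applies to $\chi=R\|\dot\n\|+|\dot h|$. With \eqref{eq:g1} and \eqref{eq:g2}, this yields
\begin{align*}
\pi R\log\|\av(L)\|\le{}&-\big[\kappa(\tfrac\pi2+\phi)-\pi\kappa_c\big]w\cos\phi\\
&+O(\log L).
\end{align*}
The pair remains admissible on each shorter interval $[0,t]$. Therefore $\|\av(t)\|\le Ce^{-\gamma_0t}$ on all of $[0,L]$, for some $\gamma_0>0$.

\emph{Step 3: the total translation is bounded.} For $1\le t\le L$, let $k=\lceil t\rceil$. By \eqref{eq:bern}, the Taylor polynomial of $\av$ of degree $k$ at $t$ differs from $\av$ by at most $V\Omega^k/(k+1)!$ on $[t-1,t]$. Markov's inequality bounds the derivative of a polynomial of degree $k$ on a unit interval by $2k^2$ times its maximum. Thus
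\begin{equation}\label{eq:markov}
\|\dot\av(t)\|\le2k^2\Big(\max_{[t-1,t]}\|\av\|+\frac{V\Omega^k}{(k+1)!}\Big).
\end{equation}
Since $|\dot h|\le\|\dot\av\|$, Step 2 now gives $\int_0^L|\dot h|=O(1)$. By \eqref{eq:budget}, inequality \eqref{eq:layer} then holds for $\chi=R\|\dot\n\|$ alone.

\emph{Step 4: the exact rate.} Take $\phi=\pi\Omega R/(2\kappa)$, $t_c=L/2$, and $w=L/(2\sin\phi)$. From \eqref{eq:turn}, \eqref{eq:layer}, and \eqref{eq:g3},
\begin{align*}
\pi\log\|\av(L)\|\le{}&\Big(\pi\Omega-\frac{2\kappa\phi}{R}\Big)w\cos\phi\\
&+\frac{\kappa L}{R}\log\sin\phi+O(\log L).
\end{align*}
The first term is zero, and the second equals $-\pi\gamma(\kappa)L$. This bounds the position difference at time $L$, and likewise at all earlier times. Substituting into \eqref{eq:markov} bounds the current difference $2\dot\av(L)$.
\end{proof}

Step 3 explains the jump. Translation of the plane can supply a sweep rate of up to $2\Omega H/\pi$, but only while the ambiguity is large. Once the ambiguity decays, this supply is lost and rotation must provide all of $\kappa$.

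\subsection{Optimality of the exponent}\label{sec:rate}

The matching example needs a band-limited curve that turns faster than $\Omega$ throughout a long interval and ends as far from the origin as possible.

\begin{lemma}\label{lem:super}
Let $\nu>\Omega$ and $\varepsilon>0$. There are $T>0$ and a complex-valued $F\in B_\Omega$ without real zeros such that $\|F\|_\infty\le1$,
\[
(\arg F)'\ge\nu\ \text{ on }[0,T],\qquad |F(T)|\ge e^{-(\gamma(R\nu)+\varepsilon)T}.
\]
\end{lemma}

\begin{proof}
Choose $\nu_1>\nu$ and $\Omega_1<\Omega$ so close to $\nu$ and $\Omega$ that, with $\delta=\pi/\nu_1$ and $\varrho=\sin(\Omega_1\delta/2)$,
\begin{equation}\label{eq:close}
-\delta^{-1}\log\varrho<\gamma(R\nu)+\varepsilon .
\end{equation}
Let $T=N\delta$, where the integer $N$ is chosen last.

\emph{Prescribing zeros.} The arc $\{e^{i\xi}:|\xi|\le\Omega_1\delta\}$ has logarithmic capacity $\varrho$. Hence every monic polynomial of degree $N$ has maximum modulus at least $\varrho^N$ on it \cite{ransford}. By compactness in finite dimension, for large $P$ every polynomial of degree at most $N$ attains at least half of its maximum on the arc at one of the $P$-th roots of unity $e^{i\xi_j}$ with $|\xi_j|\le\Omega_1\delta$.

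Duality then gives weights $\mu_j$ with $\sum|\mu_j|=1$ such that $\sum\mu_je^{ik\xi_j}$ is zero for $0\le k<N$, and is real and at least $\varrho^N/2$ for $k=N$. The periodic trigonometric polynomial
\[
f(t)=\operatorname{Re}\textstyle\sum_j\mu_je^{i\xi_jt/\delta}
\]
satisfies $\|f\|_\infty\le1$, $f(k\delta)=0$ for $0\le k<N$, and $f(T)\ge\varrho^N/2$.

\emph{Turning zeros into rotation.} With $\alpha=\pi/(P\delta)$, factor
\[
f(t)=c_0\prod_{j=1}^{2m}\sin\big(\alpha(t-x_j-iy_j)\big),\qquad 2m\alpha\le\Omega_1 .
\]
Let $\tilde f\in B_{\Omega_1}$ be the same product with each $y_j$ replaced by $|y_j|$. For $\tau>0$, set $F_1(t)=e^{-\Omega_1\tau}\tilde f(t-i\tau)$, which has no real zeros. The identity $|\sin(x+iy)|^2=\sin^2x+\sinh^2y$ shows that $|\tilde f|=|f|$ on $\mathbb R$. Together with \eqref{eq:bern}, it also gives
\[
e^{-\Omega_1\tau}|f|\le|F_1|\le1\quad\text{on }\mathbb R.
\]
For $y>0$, the partial fraction expansion of the cotangent gives
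\begin{equation}\label{eq:poisson}
\frac{d}{dt}\arg\sin\big(\alpha(t-iy)\big)=\sum_{k\in\mathbb Z}\frac{y}{(t-k\pi/\alpha)^2+y^2}.
\end{equation}
All terms are positive. Keeping only those due to the prescribed zeros,
\[
(\arg F_1)'(t)\ge\sum_{k=0}^{N-1}\frac{\tau}{(t-k\delta)^2+\tau^2}.
\]
Comparison with an integral shows that the same sum over all $k\in\mathbb Z$ is at least $\nu_1-1/\tau$. For $t\in[A,T-A]$, the omitted terms total at most $2\sum_{j\ge0}\tau/(A+j\delta)^2$. One can therefore fix $\tau$ and then $A$, independently of $N$, so that $(\arg F_1)'\ge\nu$ on $[A,T-A]$.

\emph{Correcting the ends.} Take an integer $M\ge\nu(A^2+1)$, and put $\beta=(\Omega-\Omega_1)/(2M)$ and
\[
F_2(t)=\big(\sin(\beta(t-i))/\cosh\beta\big)^M .
\]
On $\mathbb R$, $\tanh^M\beta\le|F_2|\le1$. By \eqref{eq:poisson}, $(\arg F_2)'\ge M/(t^2+1)$, which is at least $\nu$ for $|t|\le A$.

The product $F(t)=F_1(t)F_2(t)F_2(t-T)$ lies in $B_\Omega$, is bounded by $1$, and turns at rate at least $\nu$ on $[0,T]$. Moreover, $|F(T)|\ge c_1\varrho^N$ with $c_1>0$ independent of $N$. By \eqref{eq:close}, any large $N$ completes the proof.
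\end{proof}

\begin{thm}\label{thm:rate}
Let $\kappa>\kappa_c$ and $\varepsilon>0$. There are $K$ and $c>0$ such that
\[
D_{\kappa,K}(L)\ge c\,e^{-(\gamma(\kappa)+\varepsilon)L}\quad\text{for all }L>0 .
\]
\end{thm}

\begin{proof}
Choose $\nu>\kappa/R$ with $\gamma(R\nu)<\gamma(\kappa)+\varepsilon/2$, and then $H_0\in(0,H)$ with $\kappa_1:=\nu\sqrt{R^2-H_0^2}>\kappa$. Take $F$ and $T$ from Lemma~\ref{lem:super}, applied with $\varepsilon/2$. Given $L$, let $k=\lceil L/T\rceil$. Identify $\mathbb C$ with the horizontal plane and define
\[
\av(t)=h(t)e^{i\theta(t)}=H_0\,F\Big(T+\frac{t-L}{k}\Big)^{k}.
\]
Its components are in $B_\Omega$, and $\|\dot\av\|\le\Omega H_0\le V$.

For $t\in[0,L]$, the point $s=T+(t-L)/k$ lies in $[0,T]$, and
\[
\dot\theta(t)=(\arg F)'(s)\ge\nu,\qquad \dot h(t)=h(t)(\log|F|)'(s).
\]
So \eqref{eq:supply} holds, and the first two derivatives of $h$ and $\theta$ are bounded independently of $L$. Lemma~\ref{lem:realize} gives admissible histories $\q\pm\av$ with input $\dot\q$, currents $\pm\dot\av$, and equal readings, for a single $K$ that works for all $L$. Their final positions are $2H_0|F(T)|^k$ apart. Since $kT\le L+T$, this is at least $2H_0e^{-(\gamma(\kappa)+\varepsilon)(L+T)}$.
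\end{proof}

\subsection{State augmentation and Kalman filter}\label{sec:aug}

The estimator behind Theorem~\ref{thm:above} is not recursive. Suppose now that the current is a constant plus sinusoids with finitely many known frequencies $\omega_j$, the largest being $\Omega$. Then the augmentation idea of \cite{source} applies, in the squared-range form used in \cite{hamel,berkane}.

Let $\mathcal V$ be the span of the functions $1$, $\tau$, $\cos\omega_j\tau$, $\sin\omega_j\tau$. Let $\mathcal W\supset\mathcal V$ be the span of their pairwise products. The states
\[
\X_t(\tau)=\p(t)+\int_t^{t+\tau}\!\cv\ \in\mathcal V^3,\qquad Z_t=\|\X_t\|^2\in\mathcal W
\]
obey the finite-dimensional LTV system
\begin{equation}\label{eq:ltv}
\left\{\begin{aligned}
\partial_t\X_t&=\partial_\tau\X_t+\uv(t),\\
\partial_tZ_t&=\partial_\tau Z_t+2\uv^T(t)\X_t,\\
\rho_i^2-\|\bv_i\|^2&=Z_t(0)+2(\Rot\bv_i)^T\X_t(0).
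\end{aligned}\right.
\end{equation}
As in \cite{source}, the algebraic relation between the states is then discarded. Without tides, the coefficients of $Z_t$ are the familiar $\|\p\|^2$, $2\p^T\cv$, and $\|\cv\|^2$.

\begin{thm}\label{thm:aug}
(i) If $\kappa>\Omega(R+4H/\pi)$, then \eqref{eq:ltv} is uniformly completely observable along every admissible history on $[0,\infty)$ whose current has the above form.

(ii) For one receiver and any $\kappa<6\Omega R/\pi$, there is such a history, for some $K$, along which no observer for \eqref{eq:ltv} has GAS error dynamics.
\end{thm}

\begin{proof}
Consider the free response from $(\av,P)\in\mathcal V^3\times\mathcal W$ at time $t_0$. At time $t_0+s$ it equals
\[
\big(\av(s+\cdot),\ P(s+\cdot)+2\mathbf U^T(s)\av(s+\cdot)\big),
\]
where $\mathbf U(s)=\int_{t_0}^{t_0+s}\uv=\p(t_0+s)-\X_{t_0}(s)$. Its $i$-th output is
\begin{equation}\label{eq:free}
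2\big(\av^T(s)\p_i(t_0+s)-Q(s)\big),\quad Q=\X_{t_0}^T\av-\tfrac12P .
\end{equation}
As $\X_{t_0}$ is bounded in $\mathcal V^3$, the change of coordinates $(\av,P)\mapsto(\av,Q)$ on $\mathcal V^3\times\mathcal W$ and its inverse are bounded uniformly in $t_0$.

(i) Fix a window length $L$. By the Arzel\`a--Ascoli theorem, the shifted receiver paths $(\p_i(t_0+\cdot))_i$ have compact closure in the uniform norm on $[0,L]$. Limits retain the shape of the array and the range bound. They also retain Assumption~\ref{as:sweep}, since width is continuous and at most $KL$ subintervals occur.

Suppose that \eqref{eq:free} vanishes on $[0,L]$ for a member of this closure and some $(\av,Q)\ne0$. Then $\av\ne0$. Factor $\av=\lambda\n$ analytically, with $\|\n\|=1$. The quotient $h=Q/\lambda$ is bounded by $R$ on $[0,L]$, hence analytic there, and \eqref{eq:plane} holds.

A nonzero exponential polynomial with frequencies in $[-\sigma,\sigma]$ has at most $\sigma L/\pi+C$ zeros in $[0,L]$, where $C$ depends only on the number of frequencies and the degrees of the coefficients \cite[Part III, Problem 206.2]{polya}. Apply this to $\vv^T\av$ with $\sigma=\Omega$, and to $Q^2-y^2\av^T\av$ with $\sigma=4\Omega$. These functions are nonzero for almost all $\vv$ and $y$. Lemma~\ref{lem:plane} and \eqref{eq:crofton}--\eqref{eq:banach} with $g=1$ give
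\[
\kappa L-K\le\Omega(R+4H/\pi)L+O(1),
\]
which is false for large $L$. For such $L$, the Gramian in the coordinates $(\av,Q)$ is a continuous and positive definite function on a compact set of paths. Uniform upper and lower bounds follow.

(ii) Here $H=R$. For $0<H_0<R$ and $\eta>0$, take
\[
\av=(\cos\Omega t,\ \eta\sin\Omega t,\ 0),\quad Q=H_0\sin\Omega t\cos\Omega t .
\]
Let $\theta$ be the polar angle of $\av$, and $h=Q/\|\av\|=H_0\sin\Omega t\cos\theta$. The function $h$ vanishes at every quarter period. Between consecutive zeros, $\max|h|\to H_0$ as $\eta\to0$. Its variation per period is therefore at least $8H_0-o(1)$. Also $r\ge R|\sin\theta|$, so $\int r\,d\theta\ge4R$ per period.

For $H_0$ near $R$ and small $\eta$, the mean of $r|\dot\theta|+|\dot h|$ thus exceeds any given $\kappa<12R\Omega/(2\pi)$. Use the motion $\p^+$ of Lemma~\ref{lem:realize}, with zero current and $\uv=\dot\p^+$. Then \eqref{eq:free}, with $t_0=0$, vanishes for all $s\ge0$. The position component $\av(s)$ of this unobservable response does not decay, which rules out a GAS observer.
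\end{proof}

In case (i), the Kalman filter for \eqref{eq:ltv} with constant positive definite weights has globally exponentially stable error dynamics \cite{anderson}. The sweep rate it requires is at most $(\pi+4)/(\pi+2)<1.39$ times $\kappa_c$. Theorem~\ref{thm:below} shows that no method works on all motions below $\kappa_c$, even with the frequencies known. In case (ii) with $\kappa>\kappa_c$, Theorem~\ref{thm:above} still recovers the state, so the failure is due to the augmentation.

\section{Numerical values}\label{sec:num}

Table~\ref{tab:rates} evaluates the formulas for one receiver. No simulation is involved. In units of $\Omega R$, the threshold for arbitrary estimators is $1+2/\pi\approx1.64$. The threshold for \eqref{eq:ltv} lies between $6/\pi\approx1.91$ and $1+4/\pi\approx2.27$. For a semidiurnal tide, $\Omega\approx1.4\times10^{-4}$~rad/s. With $R=200$~m, the scale of the scenario in \cite{source}, the critical sweep rate is about $4.6$~cm/s.

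\begin{table}[htb]
\centering
\caption{Optimal convergence exponent for one receiver}
\label{tab:rates}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\kappa$ & below $\kappa_c$ & just above $\kappa_c$ & $2\Omega R$ & $3\Omega R$ & $10\Omega R$\\ \hline
exponent$/\Omega$ & $0$ & $0.104$ & $0.221$ & $0.662$ & $5.9$\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

In a bounded current of bandwidth $\Omega$, a coplanar array determines position and current on every admissible motion with sweep rate above $\kappa_c$, and no smaller threshold is valid. Above it, the optimal exponent is $\gamma(\kappa)$. For known frequencies, state augmentation comes within a constant factor of this limit, and with one receiver a gap remains.

The upper bound of Theorem~\ref{thm:above} is for exact readings, while the lower bounds also hold under worst-case bounded noise. The examples use values of $K$ that grow as the sharp constants are approached. The best constants for a prescribed $K$, the boundary case $\kappa=\kappa_c$, and the exact threshold for \eqref{eq:ltv} are not determined here.

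\end{document}
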